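# Sparse Vector Autoregressions with Unit Roots and Heavy Tails: Tuning-Free Estimation by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for sparse vector autoregressions with many more series than observations usually assumes a stable system and innovations with finite variance. We relax both assumptions. Our first estimator is a linear program without tuning parameters that uses differences of the series as instruments for their levels. Under Gaussian innovations, its error bound makes no assumption on the spectrum of the transition matrix and depends on it only through the mean square of the observed differences. With $d$ series, $n\le d$ observations, $s$ parents per series and $n\gtrsim s\log d$, it attains the minimax row-wise rate $\sqrt{s\log d/n}$ for a system started at zero, provided that the differenced system has a bounded transfer function and the innovation covariance is well conditioned. This includes unit roots, seasonal unit roots and cointegration of unknown rank.

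A weighted version handles conditionally heteroscedastic Gaussian scale mixtures, which need not have a mean. It requires regular tails, large $d\ge n$, and geometric convergence of the powers of the transition matrix, which still permits unit roots. For multivariate $t_\nu$ innovations its rate is $(s/n)^{1/\min(\nu,2)}$ up to powers of $\log d$, and we prove a lower bound that matches up to such powers.

## 1. Introduction

A network Granger causal model describes a $d$-dimensional time series by the vector autoregression (VAR)

$$X_{t+1}=\mathbf A X_t+\epsilon_{t+1}. \tag{1}$$

Series $i$ is a parent of series $j$ when $\mathbf A_{ji}\neq0$ (Basu et al., 2015). The goal is to estimate a row-sparse $\mathbf A$ from one trajectory whose length may be far below $d$.

Tran & Yu (2022) estimate undirected graphical models by applying the Rank Lasso (Wang et al., 2020) to one column at a time. Their estimator is a linear program with a regularization level computed from the data. They close by proposing an extension to VARs with heavy-tailed or heteroscedastic noise. We take up that problem for persistent series, such as prices and macroeconomic aggregates.

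Existing guarantees with $d\gg n$ mostly concern stable systems (Basu & Michailidis, 2015; Han et al., 2015; Fattahi et al., 2019). So do their robust versions (Qiu et al., 2015; Wang & Tsay, 2023). Least squares tolerates unit roots but needs $n\gtrsim d$ (Simchowitz et al., 2018). Three series already show the difficulty:

$$X_{t+1,1}=X_{t1}+\epsilon_{t+1,1},\qquad X_{t+1,2}=X_{t1}+\epsilon_{t+1,2},\qquad X_{t+1,3}=X_{t1}-X_{t2}+\epsilon_{t+1,3}.$$

The first two series have size $\sqrt n$. The usual penalty level is $\sqrt{\log d/n}$ times the size of the regressors, so here it does not tend to zero. Yet the signal in the third equation, $X_{t1}-X_{t2}$, has bounded variance. The standard $\ell_1$ analysis therefore gives no consistency. Regressing differences on differences does not repair this, because the regressors are then correlated with the errors.

**Contributions:** We keep equation (1) in levels and difference only the instruments.

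1. For Gaussian innovations, we give a completely tuning-free linear program whose error is controlled by the size of the differences (Theorem 3.1). It has the same rate as in the stable case, uniformly over systems whose differences have a bounded transfer function (Corollary 3.2). It needs no unit-root test or cointegration rank.
2. For Gaussian scale mixtures with regular tails, and systems whose powers converge geometrically, we determine the sample size needed for accuracy $\delta$, up to powers of $\log d$, when $n\le d$ and $s\le\sqrt d$. It is $s/\mathbb E\min(1,\delta^2\sigma^2)$, where $\sigma$ is the mixing scale (Theorems 3.3 and 3.4; the lower bound assumes $\mathbb E\sigma^{-2}<\infty$). A polynomial-time estimator attains this without knowing $s$ or the tail. Infinite variance makes estimation easier in this model.

**Notation:** We write $\|\cdot\|_p$ for vector norms, $\|\cdot\|_2$ for the spectral norm of a matrix, and $\Lambda_{\min},\Lambda_{\max}$ for extreme eigenvalues. The $i$-th column of $\mathbf Z$ is $\mathbf Z_{*,i}$. The $j$-th row of $\mathbf A$ is $a_j^T$. It has $s_j\le s$ nonzero entries, where $s\ge1$. We put $\Delta X_t=X_t-X_{t-1}$.

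## 2. Method

### 2.1. Row-by-row estimation with instruments

We observe $X_1,\dots,X_{n+1}$. Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $X_1^T,\dots,X_n^T$. For a fixed row $j$ and a candidate $b\in\mathbb R^d$, define

$$r_t(b)=X_{t+1,j}-b^TX_t,\qquad r(b)=(r_1(b),\dots,r_n(b))^T .$$

Call $\mathbf H\in\mathbb R^{n\times n}$ a *forecaster* if it is strictly lower triangular and $\|\mathbf H\|_2\le1$. Its instruments are the forecast errors

$$\mathbf Z^{\mathbf H}=(\mathbf I-\mathbf H)\mathbf X .$$

The lag-$\ell$ shift, for example, gives rows $X_t-X_{t-\ell}$, with nothing subtracted when $t\le\ell$.

Triangularity ensures that the instrument at time $t$ is known before $\epsilon_{t+1}$. The norm bound ensures that the instruments are informative: for every $u\in\mathbb R^n$,

$$\langle u-\mathbf Hu,u\rangle=\tfrac12\|u-\mathbf Hu\|_2^2+\tfrac12\big(\|u\|_2^2-\|\mathbf Hu\|_2^2\big)\ge\tfrac12\|u-\mathbf Hu\|_2^2 . \tag{2}$$

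With unit roots, $(\mathbf Z^{\mathbf H})^T\mathbf X/n$ need not concentrate around a deterministic matrix. Inequality (2) nevertheless bounds its quadratic form from below on every trajectory, by half that of the Gram matrix of the instruments.

### 2.2. The proposed method: DiffDS

Let $\mathcal H$ be a fixed finite family of forecasters. The default family consists of the shifts with lags $1,\dots,n$. Define

$$\hat\omega_j=\min_{\mathbf H\in\mathcal H}\frac{\|\mathbf Z^{\mathbf H}_{*,j}\|_2}{\sqrt n},\qquad
\lambda^{\mathbf H}_{ij}=4\hat\omega_j\|\mathbf Z^{\mathbf H}_{*,i}\|_2\sqrt{\log\frac{2d^3|\mathcal H|\,\|\mathbf Z^{\mathbf H}_{*,i}\|_2}{|X_{1i}|}} .$$

The difference-instrumented Dantzig selector (DiffDS) is

$$\hat a_j\in\operatorname*{argmin}_b\Big\{\|b\|_1:\ |\langle \mathbf Z^{\mathbf H}_{*,i},r(b)\rangle|\le\lambda^{\mathbf H}_{ij}\ \text{ for all } i\le d,\ \mathbf H\in\mathcal H\Big\}. \tag{3}$$

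This is a linear program, and everything in it is computed from the data. With high probability the true row satisfies the constraints of all forecasters at once, so there is no need to choose among them. Here and below, an infeasible program returns zero.

### 2.3. A multi-stage improvement for heavy tails

A large shock is harmful in the response and useful in the regressor. We therefore downweight time $t$ when $\epsilon_{t+1}$ appears large, as judged from the whole cross-section. A pilot estimate helps to distinguish a new shock from the propagation of an old one.

Stage $k\ge1$ uses the block $I=\{m,\dots,2m-1\}$ with $m=2^k$. Stages continue while $2m-1\le n$. Put $L=\log d$ and $\tilde{\mathbf A}^{(0)}=0$. For a pilot $\mathbf P\in\{0,\tilde{\mathbf A}^{(k-1)}\}$ and levels $\theta,B\in\{2^i:|i|\le n\}$, define for $t\in I$

$$\rho_t=d^{-1/2}\|X_{t+1}-X_{t-1}-\mathbf P(X_t-X_{t-2})\|_2,\qquad w_t=f(\rho_t/\theta),$$

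where $f(x)=\min\{1,(2-x)_+\}$.

Simply multiplying the differences by $w_t$ would destroy (2). Instead, start from $\bar X_{m-1}=0$ and set

$$Z_t=X_t-\bar X_{t-1},\qquad \bar X_t=\bar X_{t-1}+w_tZ_t,\qquad V_B=B^2+\sum_{t\in I}\min(B^2,\|Z_t\|_\infty^2).$$

Row $j$ of $\tilde{\mathbf A}^{(k)}$ minimizes $\|b\|_1$ subject to

$$\Big\|\sum_{t\in I:\ \|Z_t\|_\infty\le B}w_tZ_t\,r_t(b)\Big\|_\infty\le L^2\theta\sqrt{V_B},\qquad \max_{t\in I}\sqrt{w_t}\,|r_t(b)|\le L\theta, \tag{4}$$

for all triples $(\mathbf P,\theta,B)$ simultaneously. This is again a linear program of polynomial size. The output of the last stage, with rows $\tilde a_j$, is called wDiffDS.

The powers of $L$ in (4) absorb unknown constants. Thus wDiffDS takes no input from the user, but its calibration, unlike that of (3), is guaranteed only for large $d$.

## 3. Theoretical analysis

For DiffDS we use the following conditions.

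**(C1)** The $\epsilon_t$ are i.i.d. $N(0,\mathbf\Sigma)$ with $\mathbf\Sigma\succ0$, independent of $X_0$.

**(C2)** $X_0=0$, the spectral radius of $\mathbf A$ is at most one, and for some $1\le\ell\le n$,
$$\sup_{z\in\mathbb C,\,|z|<1}\|(1-z^\ell)(\mathbf I-z\mathbf A)^{-1}\|_2\le\Gamma .$$

For wDiffDS, fix $\Gamma\ge1$, $\gamma\in[1/2,1)$ and $\beta\in(0,1]$.

**(C3)** $X_0=0$ and $\|\mathbf A^l-\mathbf A^{l-1}\|_2\le\Gamma\gamma^l$ for all $l\ge1$.

**(C4)** $\epsilon_t=\sigma_t\xi_t$ is adapted to a filtration $(\mathcal F_t)$. The $\sigma_t>0$ are i.i.d. copies of $\sigma$ and are $\mathcal F_0$-measurable, though unobserved. Given $\mathcal F_{t-1}$, the vector $\xi_t$ is $N(0,\mathbf\Sigma_t)$, where $\mathbf\Sigma_t$ is $\mathcal F_{t-1}$-measurable with eigenvalues in $[1/\Gamma,\Gamma]$.

**(C5)** The function $\varphi(\delta)=\mathbb E\min(1,\delta^2\sigma^2)$ satisfies $\varphi(1)\ge1/\Gamma$ and
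$$\varphi(\delta/y)\le\Gamma y^{-\beta}\varphi(\delta)\qquad\text{for all }0<\delta\le1\le y .$$

Condition (C3) describes the classical cointegrated VAR. The powers $\mathbf A^l$ converge geometrically to a projection, whose rank is arbitrary. It implies (C2) with $\ell=1$ and constant $\Gamma/(1-\gamma)$.

Condition (C2) is much weaker. It includes stable systems with a bounded transfer function, and it allows seasonal unit roots and roots accumulating at one. Every symmetric $\mathbf A$ with $\|\mathbf A\|_2\le1$ satisfies its bound with $\ell=2$ and $\Gamma=4$, since $|1-z|\le2|1-xz|$ for $x\in[0,1]$ and $|z|\le1$. In particular, symmetric consensus dynamics need no spectral gap.

Condition (C5) holds, for suitable constants, whenever $\mathbb E\sigma^2<\infty$. For multivariate $t_\nu$ innovations, $\sigma^2=\nu/\chi^2_\nu$. Then $\varphi(\delta)$ is of order $\delta^\nu$, $\delta^2\log(e/\delta)$ or $\delta^2$ according as $\nu<2$, $\nu=2$ or $\nu>2$. So (C5) holds for every $\nu>0$, with $\beta=\min(\nu,1)$.

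### 3.1. Main theorems

**Theorem 3.1.** *(No assumption on the spectrum) Assume (C1). Let $L_0=\log(nd|\mathcal H|)$, suppose $n\ge32L_0$, and define*

$$K=\min_{\mathbf H\in\mathcal H}\max_{i\le d}\frac{\|\mathbf Z^{\mathbf H}_{*,i}\|_2^2}{n\Lambda_{\min}(\mathbf\Sigma)} .$$

*There is an absolute constant $C$ such that, with probability at least $1-4/d$, every row $j$ with $n\ge CKs_jL_0$ satisfies*

$$\|\hat a_j-a_j\|_2\le CK\sqrt{\frac{s_jL_0}{n}},\qquad \|\hat a_j-a_j\|_1\le CKs_j\sqrt{\frac{L_0}{n}} .$$

For the default family, $K$ is the largest mean square among the differenced series, at the best lag and relative to the noise. The theorem assumes neither mixing nor a restricted eigenvalue condition.

**Corollary 3.2.** *(Unit roots and cointegration) Assume (C1), (C2) and $n\le d$, and use the default family. Let $\kappa=\Lambda_{\max}(\mathbf\Sigma)/\Lambda_{\min}(\mathbf\Sigma)$. There is an absolute constant $C$ such that, if $n\ge C\kappa\Gamma^2s\log d$, then with probability at least $1-5/d$,*

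$$\max_j\|\hat a_j-a_j\|_2\le C\kappa\Gamma^2\sqrt{\frac{s\log d}{n}},\qquad \max_j\|\hat a_j-a_j\|_1\le C\kappa\Gamma^2 s\sqrt{\frac{\log d}{n}} .$$

If the nonzero entries of $\mathbf A$ exceed twice the $\ell_2$ bound in magnitude, then the $s_j$ largest entries of $|\hat a_j|$ are exactly the parents of series $j$.

**Theorem 3.3.** *(Heavy tails and heteroscedasticity) Assume (C3)–(C5) and $n\le d$. If $\delta\in(0,1]$ satisfies*

$$n\,\varphi(\delta)\ge4s(\log d)^{36/\beta},$$

*then $\max_j\|\tilde a_j-a_j\|_2\le\delta$ with probability at least $1-C/d$, where $C$ depends only on $\Gamma,\gamma,\beta$.*

We have not optimized the exponent of $\log d$. For $t_\nu$ innovations the error is at most

$$C\left(\frac{s(\log d)^{36/\min(\nu,1)}}{n}\right)^{1/\min(\nu,2)}$$

whenever this quantity is at most one. With Cauchy innovations the rate is $s/n$ up to logarithms.

**Theorem 3.4.** *(Lower bound) Let $X_0=0$. Assume (C4) with $\mathbf\Sigma_t=\mathbf I$, (C5), and $\mathbb E\sigma^{-2}\le\Gamma$. There are $c,C>0$, depending only on $\Gamma,\beta$, with the following property. Suppose $d\ge C$, $s\le\sqrt d$, $0<\delta\le1/3$ and*

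$$n\,\varphi(\delta)\le cs\log d .$$

*Then for every estimator there is an $\mathbf A$ with $s$-sparse rows, $\mathbf A^2=0$ and $\|\mathbf A\|_2\le1$, under which the largest row-wise $\ell_2$ error exceeds $\delta$ with probability at least $1/2$.*

These matrices satisfy (C2) and (C3) with constant $4$ and $\gamma=1/2$. Taking $\sigma\equiv1$ shows that the $\ell_2$ rate in Corollary 3.2 is minimax optimal for $s\le\sqrt d$ and fixed $\kappa$ and $\Gamma\ge4$. Since $\mathbb E\sigma^{-2}=1$ for every $t_\nu$, Theorem 3.3 is optimal up to logarithms for all these laws. The hard instances are stable, so allowing unit roots does not worsen either rate beyond these factors.

### 3.2. Comparison to existing methods

*Table 1. Scope of the guarantees for estimating a VAR transition matrix.*

| Method | $d\gg n$ | Unit roots | Noise | Tuning-free |
|---|---|---|---|---|
| Basu & Michailidis (2015); Han et al. (2015) | Yes | No | Gaussian | No |
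| Qiu et al. (2015) | Yes | No | Elliptical | No |
| Wang & Tsay (2023) | Yes | No | More than two moments | No |
| Least squares (Simchowitz et al., 2018) | No | Yes | Gaussian | Yes |
| DiffDS | Yes | Under (C2) | Gaussian | Yes |
| wDiffDS | Yes | Under (C3) | (C4), (C5); all $t_\nu$ | For large $d$ |

The closest work on sparse regression with unit roots concerns a single equation. Smeekes & Wijler (2021) treat cointegration with a dimension that grows more slowly than $n$. Mei & Shi (2024) analyze the Lasso with more predictors than observations, under assumptions that divide the predictors into stationary, unit-root and cointegrated groups. We know of no earlier polynomial-time estimator with the uniform guarantee of Corollary 3.2.

Rates faster than $n^{-1/2}$ under infinite variance are classical for a single series (Davis et al., 1992). Theorems 3.3 and 3.4 determine the corresponding dependence on sparsity in high dimension.

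Several ingredients come from earlier work:

- Differences serve as instruments for levels in dynamic panels (Arellano & Bover, 1995; Blundell & Bond, 1998). Filtered differences underlie the IVX method (Kostakis et al., 2015).
- Program (3) is an instrumental version of the Dantzig selector (Candès & Tao, 2007), in the spirit of Gautier & Tsybakov (2011). Such methods need a lower bound on the strength of the instruments. Here that bound is proved, starting from (2).
- Lemma A.2 combines a martingale small-ball argument (Simchowitz et al., 2018) with Maurey's sparsification, as used by Oliveira (2016) and Lecué & Mendelson (2017).

## 4. Discussion

Under (C1) and (C2), a tuning-free linear program estimates a sparse VAR at the rate of the stable case. Under (C3)–(C5), a weighted version uses large shocks to reach a nearly optimal rate. Both results rest on a deterministic inequality, so the levels of the series never have to concentrate.

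The results have limits. Theorem 3.1 is uninformative when $K$ is of order $n$. This can happen for twice-integrated series, and even for orthogonal $\mathbf A$ with eigenvalues spread around the unit circle. Our heavy-tailed model has one shock scale shared by all series, so independent heavy-tailed coordinates are not covered. Removing the logarithmic factors from Theorem 3.3 is also open. We report no numerical experiments, and the constants in (3) and (4) were chosen for the proofs.

## References

Arellano, M. and Bover, O. Another look at the instrumental variable estimation of error-components models. *J. Econometrics*, 68, 1995.

Basu, S. and Michailidis, G. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 43, 2015.

Basu, S., Shojaie, A., and Michailidis, G. Network Granger causality with inherent grouping structure. *J. Mach. Learn. Res.*, 16, 2015.

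Blundell, R. and Bond, S. Initial conditions and moment restrictions in dynamic panel data models. *J. Econometrics*, 87, 1998.

Candès, E. and Tao, T. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35, 2007.

Davis, R. A., Knight, K., and Liu, J. M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.*, 40, 1992.

de la Peña, V. H., Klass, M. J., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 32, 2004.

Fattahi, S., Matni, N., and Sojoudi, S. Learning sparse dynamical systems from a single sample trajectory. *IEEE CDC*, 2019.

Gautier, E. and Tsybakov, A. B. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, 2011.

Han, F., Lu, H., and Liu, H. A direct estimation of high dimensional stationary vector autoregressions. *J. Mach. Learn. Res.*, 16, 2015.

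Kostakis, A., Magdalinos, T., and Stamatogiannis, M. P. Robust econometric inference for stock return predictability. *Rev. Financ. Stud.*, 28, 2015.

Lecué, G. and Mendelson, S. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19, 2017.

Massart, P. *Concentration Inequalities and Model Selection*. Springer, 2007.

Mei, Z. and Shi, Z. On LASSO for high dimensional predictive regression. *J. Econometrics*, 242, 2024.

Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

Qiu, H., Xu, S., Han, F., Liu, H., and Caffo, B. Robust estimation of transition matrices in high dimensional heavy-tailed vector autoregressive processes. *ICML*, 2015.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

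Smeekes, S. and Wijler, E. An automated approach towards sparse single-equation cointegration modelling. *J. Econometrics*, 221, 2021.

Tran, C. and Yu, G. A completely tuning-free and robust approach to sparse precision matrix estimation. *ICML*, 2022.

Wang, D. and Tsay, R. S. Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.*, 51, 2023.

Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.*, 115, 2020.

## A. Proofs

### A.1. Preliminaries

Under (C1), let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. In that setting $c,C$ denote absolute constants.

In the analysis of wDiffDS, $c,C$ may depend on $\Gamma,\gamma,\beta$. There we may assume that $d$ exceeds any such constant, since Theorem 3.3 is otherwise vacuous. "With high probability" (w.h.p.) means with probability at least $1-Cd^{-3}$. Because $n\le d$, each Gaussian union bound over coordinates, times and grid values involves at most a fixed power of $d$ events.

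Suppose $a_j$ is feasible for an $\ell_1$ minimization with solution $b$, and let $v=a_j-b$. Since $\|b\|_1\le\|a_j\|_1$, the $\ell_1$ mass of $v$ off the support of $a_j$ is at most its mass on that support. Hence

$$\|v\|_1\le2\sqrt{s_j}\,\|v\|_2,\qquad\text{and also}\qquad r_t(b)-r_t(a_j)=v^TX_t . \tag{5}$$

### A.2. Technical lemmas

**Lemma A.1. Self-normalized bound** (de la Peña et al., 2004). *Let $S$ be a finite sum of conditionally centered Gaussian increments, and let $V$ be the sum of their conditional variances. Let $V_0>0$ be measurable before the first increment. With probability at least $1-\alpha$,*

$$S^2\le(V+V_0)\log\frac{V+V_0}{V_0\alpha^2}.$$

*Proof.* For each real $x$, the variable $\exp(xS-x^2V/2)$ has conditional mean one. Integrate over $x\sim N(0,1/V_0)$. It follows that $\sqrt{V_0/(V+V_0)}\exp\{S^2/(2(V+V_0))\}$ has mean one. Apply Markov's inequality. □

**Lemma A.2. Restricted eigenvalue from fresh noise.** *Let $G$ be a finite set of times, and let $Z_t=\sigma_t\xi_t+Q_t$ for $t\in G$. Suppose that $G$ and the $\sigma_t$ are $\mathcal F_0$-measurable and that $Q_t$ is $\mathcal F_{t-1}$-measurable. Suppose that $\xi_t$ is adapted and, given $\mathcal F_{t-1}$, is centered Gaussian with covariance at least $\mu\mathbf I$. Fix $b>0$ and an integer $k\ge1$, and put $W=\sum_{t\in G}\min(\sigma_t^2,b^2)$. Given $\mathcal F_0$, with probability at least $1-(2d)^ke^{-W/(8b^2)}$,*

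$$\sum_{t\in G}(v^TZ_t)^2\ge\frac{\mu W}{32}\|v\|_2^2-\frac{\|v\|_1^2}{k}\max_i\sum_{t\in G}Z_{ti}^2\qquad\text{for all }v\in\mathbb R^d.$$

*Proof.* Fix $v\ne0$. Let $J_t$ indicate the event $|v^TZ_t|\ge\sigma_t\sqrt\mu\|v\|_2/2$. Shifting a centered Gaussian only decreases its mass on a symmetric interval, so $\mathbb P(J_t=1\mid\mathcal F_{t-1})\ge1/2$. With $c_t=\min(\sigma_t^2/b^2,1)$, this gives $\mathbb E(e^{-c_tJ_t}\mid\mathcal F_{t-1})\le e^{-c_t/4}$. By Markov's inequality, $\sum c_tJ_t\ge\sum c_t/8$ except with probability $e^{-W/(8b^2)}$. On that event,

$$\sum_{t\in G}(v^TZ_t)^2\ge\mu W\|v\|_2^2/32. \tag{6}$$

A union bound makes (6) hold for all sums of $k$ signed coordinate vectors, and hence for their multiples.

For general $v\neq0$, draw $i_1,\dots,i_k$ independently with probabilities $|v_i|/\|v\|_1$. Put $v'=k^{-1}\|v\|_1\sum_l\operatorname{sign}(v_{i_l})e_{i_l}$. Taking expectations over this draw only, we have $\mathbb Ev'=v$, $\mathbb E\|v'\|_2^2\ge\|v\|_2^2$ and

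$$\mathbb E\sum_{t\in G}(v'^TZ_t)^2\le\sum_{t\in G}(v^TZ_t)^2+\frac{\|v\|_1^2}{k}\max_i\sum_{t\in G}Z_{ti}^2 .$$

Apply (6) to $v'$ and average. □

**Lemma A.3. Weighted form of (2).** *For any weights $w_t\in[0,1]$, the instruments of Section 2.3 satisfy*

$$\sum_{t\in I}w_t(v^TZ_t)(v^TX_t)\ge\frac12\sum_{t\in I}w_t(v^TZ_t)^2\qquad\text{for all }v .$$

*Proof.* Put $z_t=v^TZ_t$, $u_t=v^TX_t$ and $\bar u_t=v^T\bar X_t$. Since $\bar u_t=\bar u_{t-1}+w_tz_t$ and $\bar u_{t-1}=u_t-z_t$,

$$w_tz_tu_t=\tfrac12(\bar u_t^2-\bar u_{t-1}^2)+(w_t-w_t^2/2)z_t^2 .$$

Sum over $t$, and use $\bar u_{m-1}=0$ and $w_t^2\le w_t$. □

### A.3. Main lemmas

This subsection assumes (C3)–(C5) and $n\le d$. On the block starting at $m$, the pilot $\mathbf P$ is $\mathcal F_m$-measurable and $Z_t$ is $\mathcal F_t$-measurable. The weight $w_t$, however, depends on $\epsilon_{t+1}$. We compare it with

$$\bar w_t=f(\bar\rho_t/\theta),\qquad \bar\rho_t=\mathbb E(\rho_t\mid\mathcal F_t).$$

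**Lemma A.4. Feasibility.** *W.h.p., simultaneously for all stages and all $(\mathbf P,\theta,B)$, every true row $a_j$ satisfies (4), and*

$$\max_{t\in I}|w_t-\bar w_t|\le C\sqrt{L/d}. \tag{7}$$

*Proof.* Given $\mathcal F_t$, we have $\rho_t=d^{-1/2}\|\sigma_{t+1}\xi_{t+1}+q\|_2$ for a fixed vector $q$. By symmetry and convexity,

$$\bar\rho_t\ge\sigma_{t+1}d^{-1/2}\,\mathbb E(\|\xi_{t+1}\|_2\mid\mathcal F_t)\ge c\sigma_{t+1}.$$

Gaussian concentration gives, w.h.p. for all times and pilots,

$$|\rho_t-\bar\rho_t|\le C\sigma_{t+1}\sqrt{L/d},\qquad \|\xi_t\|_\infty\le C\sqrt L,\qquad\|\xi_t\|_2\le C\sqrt d . \tag{8}$$

Consequently, $w_t>0$ or $\bar w_t>0$ implies $\sigma_{t+1}\le C\theta$. Since $f$ is 1-Lipschitz, (7) follows. Moreover $\sqrt{w_t}|\epsilon_{t+1,j}|\le C\theta\sqrt L\le L\theta$, which is the second constraint.

For the first constraint, let $T=\{t\in I:\|Z_t\|_\infty\le B\}$. The sum $\sum_{t\in T}\bar w_tZ_{ti}\epsilon_{t+1,j}$ has conditionally Gaussian increments. Their total variance is at most $C\theta^2V_B\le C\theta^2B^2(n+1)$. Lemma A.1 with $V_0=\theta^2B^2$ bounds all these sums by $C\theta\sqrt{LV_B}$ w.h.p. Replacing $\bar w_t$ by $w_t$ changes each sum by at most

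$$C\sqrt{L/d}\cdot\theta\sqrt L\sum_{t\in T}\|Z_t\|_\infty\le CL\theta\sqrt{mV_B/d}\le CL\theta\sqrt{V_B}.$$

For large $d$, the total is below $L^2\theta\sqrt{V_B}$. □

**Lemma A.5. One stage improves its pilot.** *Fix a stage with block length $m$, one of its two pilots $\mathbf P$ with rows $p_j$, and $\delta\in(0,1]$. Suppose*

$$h:=m\varphi(\delta)\ge sL^{36/\beta}.$$

*W.h.p. the following holds: if $\max_j\|p_j-a_j\|_2\le2\Gamma\delta$, then every row of the output has $\ell_2$ error at most $C\delta/\sqrt L$.*

*Proof.* By (C5),

$$\delta^2/\Gamma\le\varphi(\delta)\le\Gamma\delta^\beta\quad(0<\delta\le1),\qquad \mathbb P(\sigma>x)\le\varphi(1/x)\le\Gamma x^{-\beta}\quad(x\ge1). \tag{9}$$

Put $y=L^{11/\beta}$. Choose powers of two $\theta\in[L,2L)$ and $B\in[y/\delta,2y/\delta)$. They belong to the grid for large $d$, because $L\le y\le n$ and, by (9), $1/\delta\le(\Gamma n)^{1/\beta}$. We use only the constraints for this $(\mathbf P,\theta,B)$, and work on the events of Lemma A.4, including (8).

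*Step 1: calm times are frequent.* Define $\tau_0=0$ and $\tau_t=\gamma\tau_{t-1}+\sigma_t$. Let $q=\beta/2$. Then $\mathbb E\sigma^q\le C$ by (9), and $\tau_t^q\le\gamma^q\tau_{t-1}^q+\sigma_t^q$. Hence $\mathbb E\tau_t^q\le C$. Fix a constant $M\ge1$ such that

$$\gamma_1:=\gamma^q+M^{-q}\mathbb E\sigma^q<1,\qquad \Gamma M^{-\beta}\le1/2 .$$

Call $t$ *calm* if $\tau_t\le M$. If $t-1$ is not calm, then $\mathbb E(\tau_t^q\mid\sigma_1,\dots,\sigma_{t-1})\le\gamma_1\tau_{t-1}^q$. Iterating shows that any given $l+1$ consecutive times contain no calm time with probability at most $C\gamma_1^l$. Also $\max_{t\le n+1}\sigma_t\le d^C$ w.h.p., by (9).

We can therefore choose $R=\lceil CL\rceil$ so that, w.h.p., every $R$ consecutive times in $[1,n+1]$ include a calm one, and

$$\gamma^R\sqrt d\max_{t\le n+1}\sigma_t\le1. \tag{10}$$

*Step 2: upper bound on the instruments.* Put $\mathbf\Psi_0=\mathbf I$ and $\mathbf\Psi_l=\mathbf A^l-\mathbf A^{l-1}$. Then $\Delta X_t=\sum_{u=1}^t\sigma_u\mathbf\Psi_{t-u}\xi_u$. By (C3) and Gaussian tail bounds, w.h.p. for all $l,u\le n+1$ and all $j$,

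$$\|\mathbf\Psi_l\xi_u\|_\infty\le C\gamma^l\sqrt L,\qquad |(a_j-p_j)^T\mathbf\Psi_l\xi_u|\le C\|a_j-p_j\|_2\gamma^l\sqrt L\quad\text{if }u>m .$$

The second bound uses that $\mathbf P$ is $\mathcal F_m$-measurable. For $u\le m$, use Cauchy–Schwarz, (8) and (10) instead. Under the assumed pilot accuracy,

$$\|\Delta X_t\|_\infty\le C\sqrt L\,\tau_t,\qquad \|(\mathbf A-\mathbf P)\Delta X_t\|_\infty\le C\delta(\sqrt L\,\tau_t+1)\quad(t\ge m+R). \tag{11}$$

The vector defining $\rho_t$ equals $\epsilon_{t+1}-\epsilon_{t-1}+(\mathbf A-\mathbf P)(\Delta X_t+\Delta X_{t-1})$. Since $\tau_{t-1}\le2\tau_t$, for $t>m+R$ we get

$$\rho_t\le C(1+\sigma_{t+1}+\sigma_{t-1}+\delta\sqrt L\,\tau_t).$$

As $\theta\ge L$ and $d$ is large, it follows for these $t$ that

$$\sigma_{t+1}+\sigma_{t-1}+\delta\tau_t\le7M\quad\Longrightarrow\quad w_t=1. \tag{12}$$

The premise holds when $t+1$ is calm, because then $\sigma_{t+1}\le M$, $\tau_t\le2M$ and $\sigma_{t-1}\le4M$.

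The instruments obey $Z_t=\Delta X_t+(1-w_{t-1})Z_{t-1}$. Hence $Z_t=\Delta X_t$ at every calm $t\ge m+R+2$. For $t\ge m+3R$, go back to the most recent calm time and apply (10) and (11):

$$\|Z_t\|_\infty\le CL^{3/2}\Big(1+\max_{t-2R\le u\le t}\sigma_u\Big).$$

Bounding each of the first $3R$ terms of $V_B$ by $B^2$ gives

$$V_B\le CLB^2+CL^3\Big(m+R\sum_{u\in I}\min(B^2,\sigma_u^2)\Big).$$

Chernoff's inequality bounds the last sum by $B^2(2m\varphi(1/B)+CL)$ w.h.p. By (9), $m\le\Gamma B^2m\varphi(1/B)$. By (C5), $m\varphi(1/B)\le\Gamma y^{-\beta}h$. Therefore

$$V_B\le CL^5B^2(y^{-\beta}h+1). \tag{13}$$

*Step 3: lower bound on the instruments.* Extend $(\sigma_t)$ to an infinite i.i.d. sequence. Let $t_1$ be the first $t\ge m+3R$ with $t-1$ calm. Let $t_{i+1}$ be the first $t\ge t_i+2$ with $t-1$ calm. The event $\{t_i=t\}$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. Thus the pairs $(\sigma_{t_i},\sigma_{t_i+1})$ are i.i.d., and each consists of two independent copies of $\sigma$.

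By Step 1, the first $N=\lfloor m/(4R)\rfloor$ of these times lie in $I$. Define

$$G=\{t_i:\ i\le N,\ \sigma_{t_i}\le M/\delta,\ \sigma_{t_i+1}\le M\},\qquad W=\sum_{t\in G}\min(\sigma_t^2,\delta^{-2}).$$

Our choice of $M$ gives $\mathbb P(\sigma>M/\delta)\le\varphi(\delta/M)\le\varphi(\delta)/2$ and $\mathbb P(\sigma\le M)\ge1/2$. So $\delta^2W$ is a sum of $N$ i.i.d. variables in $[0,1]$, each with mean at least $\varphi(\delta)/4$. By Chernoff's inequality and (9), w.h.p.

$$W\ge\frac{N\varphi(\delta)}{8\delta^2}\ge\frac{ch}{L\delta^2},\qquad |G|\le N\le8\Gamma W. \tag{14}$$

For $t\in G$, (12) gives $w_t=1$. Since $t-1$ is calm, $Z_t=\Delta X_t+(1-w_{t-1})\Delta X_{t-1}$. Put

$$Z'_t=\Delta X_t+(1-\bar w_{t-1})\Delta X_{t-1}.$$

This vector is $\sigma_t\xi_t$ plus an $\mathcal F_{t-1}$-measurable term. By (7), (11), (14) and $\sigma_t\le M/\delta$,

$$\sum_{t\in G}\|Z'_t\|_\infty^2\le CL\sum_{t\in G}(1+\sigma_t^2)\le CLW,\qquad \sum_{t\in G}\|Z_t-Z'_t\|_\infty^2\le CL^2W/d .$$

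Apply Lemma A.2 to $Z'_t$ with $\mu=1/\Gamma$, $b=1/\delta$ and $k=\lceil sL^2\rceil$. Its failure probability is below $d^{-3}$, since $\delta^2W\ge ch/L\ge csL^{35}$. For every $v$ with $\|v\|_1\le2\sqrt s\|v\|_2$, we obtain

$$\sum_{t\in I}w_t(v^TZ_t)^2\ge W\|v\|_2^2\Big(\frac1{64\Gamma}-\frac CL-\frac{CsL^2}{d}\Big)\ge cW\|v\|_2^2. \tag{15}$$

The last step uses $d\ge m\ge h\ge sL^{36}$.

*Step 4: the error bound.* Let $v$ be $a_j$ minus row $j$ of the output. Put $z_t=v^TZ_t$ and $u_t=v^TX_t$. Both rows satisfy (4). So, by (5), the times with $\|Z_t\|_\infty\le B$ contribute at most $2L^2\theta\sqrt{V_B}\|v\|_1$ to $\sum_tw_tz_tu_t$.

There are at most $V_B/B^2$ other times. At each of them, the second constraint gives

$$w_tz_tu_t\le\tfrac14w_tz_t^2+w_tu_t^2\le\tfrac14w_tz_t^2+4L^2\theta^2 .$$

Lemma A.3 now yields

$$\frac14\sum_{t\in I}w_tz_t^2\le2L^2\theta\sqrt{V_B}\|v\|_1+4L^2\theta^2V_B/B^2 .$$

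Insert (5), (15) and $\theta\le2L$, solve the quadratic inequality, and then use (13) and (14):

$$\|v\|_2^2\le\frac{CL^6sV_B}{W^2}+\frac{CL^4V_B}{B^2W}\le C\delta^2\left(\frac{L^{13}sy^2}{h}+L^{10}y^{-\beta}+\frac{L^{10}}h\right).$$

Since $y=L^{11/\beta}$ and $h\ge sL^{14+22/\beta}$, each term in parentheses is at most $1/L$. □

### A.4. Main theorems

**Theorem 3.1**

*Proof.* Write $\mu=\Lambda_{\min}(\mathbf\Sigma)$. For each forecaster, row $t$ of $\mathbf Z^{\mathbf H}$ equals $\epsilon_t$ plus an $\mathcal F_{t-1}$-measurable vector. Each of the following four events fails with probability at most $1/d$.

(a) *For all $j$, $\hat\omega_j^2\ge\mathbf\Sigma_{jj}/4$.* If $g\sim N(0,1)$, then $\mathbb Ee^{-3(g+x)^2/2}\le1/2$ for every $x$. Successive conditioning gives

$$\mathbb P\big(\|\mathbf Z^{\mathbf H}_{*,j}\|_2^2\le n\mathbf\Sigma_{jj}/4\big)\le2^{-n}e^{3n/8}\le e^{-0.3n}.$$

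Take a union bound over $j$ and $\mathbf H$.

(b) *For all $i,j,\mathbf H$, the bound of Lemma A.1 holds for $S=\langle\mathbf Z^{\mathbf H}_{*,i},r(a_j)\rangle$.* Here we take $V=\mathbf\Sigma_{jj}\|\mathbf Z^{\mathbf H}_{*,i}\|_2^2$, $V_0=\mathbf\Sigma_{jj}X_{1i}^2$ and $\alpha=1/(d^3|\mathcal H|)$. This $V_0$ is admissible because the first increment involves $\epsilon_2$.

(c) *For all $i$, $|X_{1i}|\ge\sqrt\mu/d^2$.* This follows from the bound on the Gaussian density.

(d) *For all $\mathbf H$, the conclusion of Lemma A.2 holds with $G=\{1,\dots,n\}$, $\sigma_t=b=1$ and $k=\lfloor n/(32L_0)\rfloor$.* The failure probability is at most $|\mathcal H|e^{-3n/32}$.

Work on these events. The first row of $\mathbf Z^{\mathbf H}$ is $X_1^T$, so $V_0\le V$ in (b). Thus (a) and (b) show that every $a_j$ is feasible for (3).

Fix a row with $n\ge CKs_jL_0$, and put $v=a_j-\hat a_j$. If $s_j=0$, then (5) gives $v=0$. Otherwise $K\le n$. Let $\mathbf Z$ be the instrument matrix attaining the minimum in $K$. Then $\hat\omega_j^2\le K\mu$ and $\|\mathbf Z_{*,i}\|_2^2\le nK\mu$. By (c), the logarithm in its thresholds is at most $\log(2d^5n|\mathcal H|)\le6L_0$. Each of these thresholds is therefore at most $CK\mu\sqrt{nL_0}$.

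Apply (2) to $u=\mathbf Xv$ and use the feasibility of $a_j$ and $\hat a_j$:

$$\tfrac12\|\mathbf Zv\|_2^2\le v^T\mathbf Z^T\mathbf Xv\le CK\mu\sqrt{nL_0}\,\|v\|_1\le CK\mu\sqrt{ns_jL_0}\,\|v\|_2 .$$

On the other hand, (d), (5) and the condition on $n$ give

$$\|\mathbf Zv\|_2^2\ge n\mu\Big(\frac1{32}-\frac{4Ks_j}{k}\Big)\|v\|_2^2\ge\frac{n\mu}{64}\|v\|_2^2 .$$

Comparing the two displays proves the $\ell_2$ bound. The $\ell_1$ bound follows from (5). □

**Corollary 3.2**

*Proof.* Take the lag-$\ell$ shift. Since $X_0=0$, column $\mathbf Z_{*,i}$ is obtained from $(\epsilon_1,\dots,\epsilon_n)$ by the causal filter with transfer function $e_i^T(1-z^\ell)(\mathbf I-z\mathbf A)^{-1}$. By Parseval's identity and (C2), this linear map has norm at most $\Gamma$. So $\mathbf Z_{*,i}$ is centered Gaussian with covariance at most $\Gamma^2\Lambda_{\max}(\mathbf\Sigma)\mathbf I_n$.

Since $\mathbb P(\chi_n^2>4n)\le e^{-n/2}$, we have $K\le4\kappa\Gamma^2$ except with probability $de^{-n/2}\le1/d$. Finally, $L_0\le3\log d$, and $\Gamma\ge1$ by taking $z=0$ in (C2). Theorem 3.1 therefore applies. □

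**Theorem 3.3**

*Proof.* Choose a constant $\eta\in(0,1)$ with $\Gamma\eta^\beta\le1/2$. For large $d$, the error bound in Lemma A.5 is at most $\eta$ times its accuracy parameter.

Put $\delta_i=\min(1,\delta\eta^{-i})$ for $i\ge0$. Let $i_*$ be the first $i\ge1$ with $\delta_i=1$. By (C5),

$$\varphi(\delta_i)\ge\varphi(\delta_{i-1})\ge2^{i-1}\varphi(\delta)\qquad(1\le i\le i_*).$$

The last block has length $m_*\ge n/4$. Hence $m_i=m_*/2^{i-1}$ satisfies

$$m_i\varphi(\delta_i)\ge m_*\varphi(\delta)\ge sL^{36/\beta}.$$

In particular $m_i\ge2$, so $m_i$ is the block length of a stage.

Apply Lemma A.5 successively for $i=i_*,\dots,1$, with block length $m_i$ and parameter $\delta_i$. At the first step use the zero pilot, which qualifies because $\|a_j\|_2\le\|\mathbf A\|_2\le2\Gamma$. Each step returns error at most $\eta\delta_i\le\delta_{i-1}$, so its output qualifies as the next pilot. The final error is at most $\delta_0=\delta$. There are at most $\log_2n$ steps, and a union bound completes the proof. □

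**Theorem 3.4**

*Proof.* The constant-weight Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) applies when $d-1\ge4s$. It provides at least $\exp\{0.2\,s\log((d-1)/s)\}$ subsets of $\{2,\dots,d\}$, each of size $s$, with pairwise symmetric differences of size at least $s/2$.

Multiply their indicator vectors by $3\delta/\sqrt s$ to obtain a set $\mathcal V$. Its elements have norm $3\delta$ and mutual distances exceeding $2\delta$. Also $\log|\mathcal V|\ge c's\log d$ for an absolute $c'>0$.

Let $v$ be uniform on $\mathcal V$ and put $\mathbf A=e_1v^T$. Then $\mathbf A^2=0$ and $\|\mathbf A\|_2\le1$. Reveal all the $\sigma_t$, the series $2,\dots,d$, and $X_{11}$. These are jointly independent of $v$. The remaining observations are

$$X_{t+1,1}=\sigma_tv^T\xi_t+\sigma_{t+1}\xi_{t+1,1},\qquad t=1,\dots,n.$$

Subadditivity of entropy and the Gaussian maximum-entropy bound give

$$I(v;\text{data})\le\frac12\sum_{t=1}^n\mathbb E\log\Big(1+\frac{\sigma_t^2\,\mathbb E_v(v^T\xi_t)^2}{\sigma_{t+1}^2}\Big)\le\frac n2\,\mathbb E\log(1+9\Gamma\delta^2\sigma^2).$$

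The second step applies Jensen's inequality to $\xi_t$ and $\sigma_{t+1}^{-2}$.

For all $x\ge0$,

$$\log(1+9\Gamma x^2)\le9\Gamma\log(1+x^2)\le C\sum_{l\ge0}\min(1,4^{-l}x^2).$$

By (C5), the mutual information is therefore at most $Cn\sum_{l\ge0}\varphi(2^{-l}\delta)\le C'n\varphi(\delta)$.

If $c$ is small and $d$ is large, Fano's inequality shows that every procedure misidentifies $v$ with probability at least $1/2$. An estimate of the first row with error at most $\delta$ would identify $v$. This proves the claim. □
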